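\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\newcommand{\Js}{J_{\rm sgn}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{On the Exact Optimality of Identical Sign Quantizers\\ for Distributed Bayesian Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gaussian parameter is observed by sensors in independent Gaussian noise, and the sensors share a budget of $R$ bits. We minimize the Bayesian mean-square error itself, rather than a bound on it, over the number of sensors, the allocation of bits and all measurable quantizers. For every signal-to-noise ratio (SNR) below $1/3$ and every sufficiently large $R$, the unique optimum consists of $R$ sensors that each report whether their observation exceeds the prior mean. Below a smaller positive SNR, this holds for every $R$. For all SNR up to $1/3$ and all $R$, we give the minimum error in closed form to within two bits of rate. The value $1/3$ is sharp: above it, sign quantizers lose a constant factor at large rates. The proofs rest on a sharp inequality for the Gaussian-weighted total variation of a sensor's response, and on a form of the posterior Cram\'er--Rao bound that is attained with finitely many sensors.
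\end{abstract}

\section{Introduction}
\label{sec:intro}
The designer of a distributed estimation system has to decide how many sensors to use, how many bits each should send, and how each should partition its observation space. The Bayesian mean-square error (MSE) is not convex in these choices. The classical algorithms \cite{lam,gubner} improve one quantizer at a time and do not certify a global optimum. Most later work therefore uses asymptotic criteria or Cram\'er--Rao bounds, often assuming in advance that the quantizers are identical or are thresholds \cite{marano,ribeiro,chen,kar}. In decentralized detection, identical sensors and binary sensors have been justified at the level of error exponents \cite{tsitsiklis,chamberland}.

Vempaty, He, Chen and Varshney \cite{vempaty} asked when identical binary quantizers are optimal for Bayesian estimation under a total rate constraint. For Gaussian noise they obtained the sufficient condition $\rho\le2\ln(4/\pi)\approx0.483$, where the signal-to-noise ratio (SNR) $\rho$ is the ratio of the prior variance to the noise variance. Their argument maximizes the posterior Fisher information, so it applies to the MSE only if an efficient estimator exists. Kipnis and Duchi \cite{kipnis} later showed that $R$ one-bit sensors with feedback have asymptotic MSE $\pi/(2R)$ in units of the noise variance. They also showed that, without feedback, quantizers with boundedly many intervals cannot match this at all parameter values. Further lower bounds without feedback appear in \cite{kumar}, and the order of the minimax risk is known in many models \cite{barnes,cai,miao,lau}. When only thresholds are allowed, the large-sample problem is one of Bayesian design for binary regression \cite{chaloner}. To our knowledge, neither the optimal strategy for the problem of \cite{vempaty} nor the leading constant of its MSE was known at any positive SNR.

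We determine both for a Gaussian prior. The results are as follows.
\begin{itemize}
\item For every $\rho\le1/3$ and every $R$, the minimum MSE $J^*(R)$ and the MSE $\Js(R)$ of $R$ sign quantizers satisfy
\begin{equation}
\label{eq:main}
\frac{A}{R+\frac{\pi}{2\rho}+2.4}\le J^*(R)\le\Js(R)\le\frac{A}{R+\frac{\pi}{2\rho}+0.4},
\qquad A=\frac{2\arctan\sqrt{1-2\rho}}{\sqrt{1-2\rho}}.
\end{equation}
\item For every $\rho_1<1/3$ there is a constant $C_1$ such that, if $\rho\le\rho_1$ and $R+1/\rho\ge C_1$, then $R$ sign quantizers are \emph{exactly and uniquely} optimal. This covers all large rates at each SNR below $1/3$, and all rates at small SNR.
\item For every $\rho>1/3$, sign quantizers lose a constant factor as $R\to\infty$. For $1/3<\rho<1/2$, so does every strategy with identical binary quantizers. The conclusion of \cite{vempaty} therefore does not extend to the MSE when $1/3<\rho\le2\ln(4/\pi)$.
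\end{itemize}
The constant $C_1$ is not explicit. At $\rho=1/3$, and for the bounded range of rates excluded by the second result, we prove \eqref{eq:main} but not exact optimality.

Sec.~\ref{sec:prob} states the problem. Sec.~\ref{sec:binary} proves an extremal property of the sign quantizer, from which Sec.~\ref{sec:limit} derives \eqref{eq:main}. Sec.~\ref{sec:sharp} shows that $1/3$ is sharp, and Sec.~\ref{sec:exact} proves exact optimality. Sec.~\ref{sec:conc} concludes.

\section{Problem formulation}
\label{sec:prob}
Sensor $i$ observes $Y_i=\theta+W_i$, where $\theta\sim\mathcal N(\mu_\theta,\sigma_\theta^2)$ and the $W_i\sim\mathcal N(0,\sigma^2)$ are all independent. After translation and scaling, $\sigma=1$ and the prior density $p$ is $\mathcal N(0,\rho)$, with $\rho=\sigma_\theta^2/\sigma^2$.

A strategy $\gamma$ specifies a number $N$ of sensors and a measurable quantizer for each. Sensor $i$ maps $Y_i$ to a message $U_i$ with $D_i\ge2$ possible values. As in \cite{vempaty}, $\Gamma(R)$ is the set of strategies with
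\[
\sum_{i=1}^N\lceil\log_2D_i\rceil\le R,
\]
where $R$ is a positive integer. The fusion center sees only $\mathbf U=(U_1,\dots,U_N)$. We write
\[
J(\gamma)=E\big(\theta-E[\theta|\mathbf U]\big)^2,\qquad J^*(R)=\inf_{\gamma\in\Gamma(R)}J(\gamma).
\]
Sensors may randomize independently. This does not change $J^*$, because the random seeds can be fixed at their best values.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, let $Q=1-\Phi$, and let $\phi_v$ be the $\mathcal N(0,v)$ density. The Fisher information $I_i(\theta)$ of $U_i$ is at most that of $Y_i$, which is $1$. A binary quantizer is described by $f(y)=P(U=1|Y=y)\in[0,1]$. Its response and its Fisher information are
\[
g=f*\phi,\qquad I_f=\frac{(g')^2}{g(1-g)}.
\]
We identify quantizers that agree almost everywhere. We call $f\equiv0$ and $f\equiv1$ trivial, and set $I_f=0$ for them. The \emph{sign quantizer} is $f_0(y)=1\{y\ge0\}$. Its Fisher information is $\eta$, where
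\[
\psi=\frac{\phi}{\Phi Q},\qquad \eta=\phi\psi .
\]

\section{An extremal property of the sign quantizer}
\label{sec:binary}
A large network of sign quantizers has MSE close to $E[1/(R\eta(\theta))]$. One further sensor should therefore be worth an amount proportional to $E[I_f/\eta^2]$. In this section we maximize that quantity over all binary quantizers.

\subsection{Preliminaries}
We use the classical identity \cite{owen}
\begin{equation}
\label{eq:owen}
\Phi(\theta)Q(\theta)=\frac1\pi\int_0^1\frac{e^{-\theta^2(1+u^2)/2}}{1+u^2}\,du ,
\end{equation}
whose two sides agree at $0$ and have the same derivative. Let $u$ have density $4/(\pi(1+u^2))$ on $(0,1)$ and put $X=1-u^2$. Then
\begin{equation}
\label{eq:mix}
\frac1{\eta(\theta)}=\frac\pi2E_X\big[e^{X\theta^2/2}\big],\qquad 0<X<1,\qquad \bar x:=EX=2-\frac4\pi .
\end{equation}
The first lemma is known; see \cite{bakry}.

\begin{lemma}
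\label{lem:lip}
Let $f$ be nontrivial and $z=\Phi^{-1}(g)$. Then $|g'|\le\phi(z)$, that is, $|z'|\le1$. Moreover, $|g'(0)|=\phi(0)$ only for $f_0$ and $1-f_0$.
\end{lemma}
\begin{proof}
With $Z$ standard normal,
\[
\pm g'+zg=E[(z\pm Z)f(\theta+Z)]\le E(z\pm Z)_+=\phi(z)+z\Phi(z).
\]
The last claim follows from $g'(0)=E[Zf(Z)]$.
\end{proof}

The next lemma bounds the Fisher information by an expression that is linear in $|g'|$ and exact for the sign quantizer.

\begin{lemma}
\label{lem:point}
For every $f$ and $\theta$,
\begin{equation}
\label{eq:point}
\frac{I_f}{\eta^2}\le\frac1\eta+\frac\pi2E_X\big[Xe^{X\theta^2/2}\big]\left(\frac{|g'|}{\phi}-1\right),
\end{equation}
with strict inequality unless $|g'(\theta)|=\phi(\theta)$.
\end{lemma}
\begin{proof}
If $g'(\theta)=0$, the right side is positive by \eqref{eq:mix}. Otherwise Lemma~\ref{lem:lip} gives $\zeta\ge|z|$ with $\phi(\zeta)=|g'(\theta)|$. Since $\Phi Q$ decreases on $[0,\infty)$, we have $I_f(\theta)\le\eta(\zeta)$. Put $r=\phi(\zeta)/\phi(\theta)$. The Cauchy--Schwarz inequality gives
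\[
\big(E_Xe^{X\theta^2/2}\big)^2\le E_X\big[e^{X\zeta^2/2}\big]\,E_X\big[e^{X\theta^2/2}r^X\big].
\]
Hence $\eta(\zeta)/\eta(\theta)^2\le\frac\pi2E_X[e^{X\theta^2/2}r^X]$. Finally, $r^X\le1+X(r-1)$, strictly unless $r=1$.
\end{proof}

\subsection{Weighted total variation of the response}
A quantizer with many thresholds has an oscillating response, whose total variation can be arbitrarily large. The following proposition shows that oscillation gains nothing under a Gaussian weight that is no wider than the noise.

\begin{proposition}
\label{prop:tv}
For $0<v\le1$ and every binary quantizer,
\[
\int\phi_v|g'|\,d\theta\le\int\phi_v\phi\,d\theta .
\]
If $g$ is monotone, this holds for all $v>0$.
\end{proposition}
\begin{proof}
Let $q=(\phi_v\sgn g')*\phi$. By Fubini's theorem and $\int q'=0$,
\[
\int\phi_v|g'|=-\int\big(f-\tfrac12\big)q'\le\frac12\int|q'| .
\]
Completing the square gives
\[
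q\big(\sqrt{1+v}\,x\big)=\frac{\phi(x)m(x)}{\sqrt{1+v}},\qquad
m(x)=E\left[\sgn g'\Big(\sqrt{\tfrac v{1+v}}\,(\sqrt v\,x+Z)\Big)\right].
\]
Since $\int\phi_v\phi=\phi(0)/\sqrt{1+v}$, it suffices to prove
\begin{equation}
\label{eq:half}
\int_0^\infty|(\phi m)'|\,dx\le\phi(0),
\end{equation}
the negative half-line being treated in the same way. This is immediate if $m$ is constant. That case includes monotone $g$, because $g$ is analytic.

Otherwise, apply Lemma~\ref{lem:lip} to the smoothed function $(1+m)/2$. It shows that $|m|=2\Phi(\zeta)-1$, where $\zeta(x)\ge0$ is Lipschitz with constant $\sqrt v\le1$. Replacing $m$ by $|m|$ leaves \eqref{eq:half} unchanged, so assume $m\ge0$. Then $m\ge2\zeta\phi(\zeta)$, and for almost every $x\ge0$,
\begin{align*}
(\phi m)'&\le2\phi(x)\phi(\zeta)(\zeta'-x\zeta)\\
&\le\phi(x)\phi(\zeta)(1+\zeta')(1-x\zeta)\\
&\le\phi(x)\phi(\zeta)(1+\zeta')e^{-x\zeta}=\phi(0)\,\phi(x+\zeta)(1+\zeta').
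\end{align*}
The second step is the inequality $(1-\zeta')(1+x\zeta)\ge0$. The last expression is nonnegative and has integral $\phi(0)Q(\zeta(0))$ over $[0,\infty)$. Using $|a|=2a_+-a$, we obtain
\[
\int_0^\infty|(\phi m)'|\le2\phi(0)Q(\zeta(0))+\phi(0)m(0)=\phi(0).\qedhere
\]
\end{proof}

\begin{theorem}
\label{thm:binary}
Let $0\le\rho\le1/3$, where $\rho=0$ means $\theta=0$. Every binary quantizer satisfies $E[I_f/\eta^2]\le E[1/\eta]$, with equality only for $f_0$ and $1-f_0$.
\end{theorem}
\begin{proof}
For $\rho=0$, use Lemmas~\ref{lem:lip} and~\ref{lem:point} at $\theta=0$. For $\rho>0$, integrating \eqref{eq:point} gives
\begin{equation}
\label{eq:W}
E[I_f/\eta^2]\le E[1/\eta]+\int W\,(|g'|-\phi),\qquad W=\frac{\pi p}{2\phi}E_X\big[Xe^{X\theta^2/2}\big].
\end{equation}
The weight $W$ is a positive mixture of the densities $\phi_v$ with $1/v=1/\rho-1-X\ge1$. By Proposition~\ref{prop:tv}, the last integral is nonpositive. Equality forces $|g'|=\phi$ everywhere, and Lemma~\ref{lem:lip} then identifies $f$.
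\end{proof}

\section{Performance limit under a rate constraint}
\label{sec:limit}
We now turn Theorem~\ref{thm:binary} into a bound on the MSE of every strategy, and prove a nearly matching bound for sign quantizers.

\subsection{Bounds on the Bayesian risk}
The following identity underlies the weighted posterior Cram\'er--Rao bounds of \cite{bobrovsky,gill}. It will matter later that the weight may depend on the messages.

\begin{lemma}
\label{lem:vt}
For each possible message vector $\mathbf u$, let $\ell=\ln(p(\theta)P(\mathbf u|\theta))$, and let $\tau=\tau_{\mathbf u}(\theta)$ be smooth, with $p\,(\tau^2+\tau'^2)$ decaying at a Gaussian rate. Then every estimator $\hat\theta(\mathbf U)$ satisfies
\begin{equation}
\label{eq:vt}
E(\theta-\hat\theta)^2=\mathcal L+E(\theta-\hat\theta+\tau'+\tau\ell')^2,\qquad
\mathcal L=E\big[2\tau-\tau'^2+\tau^2\ell''\big].
\end{equation}
In particular, $J(\gamma)\ge\mathcal L$.
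\end{lemma}
\begin{proof}
Let $\Psi=\tau'+\tau\ell'=(\tau e^\ell)'e^{-\ell}$. Integration by parts gives $E[\Psi|\mathbf U]=0$, $E[\theta\Psi]=-E\tau$ and $E\Psi^2=E[\tau'^2-\tau^2\ell'']$. There are no boundary terms, since $P'$, $P''$ and $P'^2/P$ are bounded. Now expand the square.
\end{proof}

Define $A=E[1/\eta]$, $A_2=E[1/\eta^2]$ and $B=A_2/\rho+E[((1/\eta)')^2]$. By \eqref{eq:mix}, $A$ is finite exactly when $\rho<1$, and then
\[
A=2\int_0^1\frac{du}{(1+u^2)\sqrt{1-\rho+\rho u^2}} .
\]
For $\rho<1/2$ this is the expression in \eqref{eq:main}, and $B$ is finite. In that range, taking $\tau=c/\eta$ in Lemma~\ref{lem:vt} and optimizing over $c$ gives
\begin{equation}
\label{eq:lower}
J(\gamma)\ge\frac{A^2}{B+\sum_iE[I_i/\eta^2]} .
\end{equation}

For the upper bound we use the Brascamp--Lieb inequality \cite{bl}: if $\xi$ has density proportional to $e^{-V}$ with $V''>0$, then $\Var h(\xi)\le E[h'(\xi)^2/V''(\xi)]$.

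\begin{lemma}
\label{lem:upper}
Let $\rho<1$, and let $K$ be the number of ones sent by $R$ sign quantizers. Then
\[
\Var(\theta|K)\le\frac{E[1/\eta\,|\,K]}{R+2+\frac\pi2(1/\rho-1)} .
\]
\end{lemma}
\begin{proof}
Use the coordinate $\xi=\ln(\Phi/Q)$, for which $d\xi/d\theta=\psi$. The posterior density of $\xi$ is proportional to $e^{-V}=(p/\phi)\Phi^{K+1}Q^{R-K+1}$. Thus
\[
\psi^2\frac{d^2V}{d\xi^2}=(R+2)\eta+\Big(\frac1\rho-1\Big)\psi\,\Big(\frac\theta\psi\Big)' .
\]
By \eqref{eq:owen} and an integration by parts in $u$,
\[
\Big(\frac\theta\psi\Big)'=\sqrt{\frac2\pi}\left[\frac12e^{-\theta^2/2}+\int_0^1\frac{2u^2e^{-\theta^2u^2/2}}{(1+u^2)^2}\,du\right]\ge\frac\pi2\phi .
\]
Apply the Brascamp--Lieb inequality to $\theta$ as a function of $\xi$.
\end{proof}

\subsection{The minimum risk to within two bits}
\begin{lemma}
\label{lem:const}
For $\rho\le1/3$, we have $A_2\le1.98A$ and $B/A\le\pi/(2\rho)+2.4$.
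\end{lemma}
\begin{proof}
Let $X'$ be an independent copy of $X$, and put
\[
a=E(1-\rho X)^{-1/2},\quad a_2=E(1-\rho X-\rho X')^{-1/2},\quad a_3=E\big[XX'(1-\rho X-\rho X')^{-3/2}\big].
\]
Then $A=\frac\pi2a$, $A_2=\frac{\pi^2}4a_2$ and $B=\frac{\pi^2}4(a_2/\rho+\rho a_3)$. By convexity, replacing $X'$ by a Bernoulli variable of mean $\bar x$ increases $a_2$ and $a_3$. At $\rho=1/3$ this gives
\[
a=\frac2{\sqrt3},\qquad a_2\le(1-\bar x)\frac2{\sqrt3}+\bar x\,\frac{2\sqrt6}\pi<1.45,\qquad a_3\le\bar x\,\frac{4\sqrt6}\pi<2.27 .
\]
The ratio $A_2/A$ is the mean of $1/\eta$ under the density proportional to $p/\eta$. These densities have monotone likelihood ratio in $\theta^2$, so the ratio increases with $\rho$. It is therefore at most $\frac\pi2\cdot1.45\cdot\frac{\sqrt3}2<1.98$.

For $\rho\le1/3$, convexity in $\rho$ gives $a_2\le1+1.35\rho$, and monotonicity gives $a_3\le2.27$. Jensen's inequality gives $a\ge(1-\bar x\rho)^{-1/2}\ge1+0.36\rho+0.19\rho^2$. Hence
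\[
\frac BA-\frac\pi{2\rho}=\frac\pi2\cdot\frac{(a_2-a)/\rho+\rho a_3}{a}\le\frac\pi2\cdot\frac{0.99+2.08\rho}{1+0.36\rho}<2.4 .\qedhere
\]
\end{proof}

\begin{theorem}
\label{thm:limit}
The bounds \eqref{eq:main} hold for every $0<\rho\le1/3$ and every $R$. In particular,
\[
\Js(R+2)\le J^*(R)\qquad\text{and}\qquad\lim_{R\to\infty}RJ^*(R)=A .
\]
\end{theorem}
\begin{proof}
A binary sensor contributes at most $A$ to the sum in \eqref{eq:lower}, by Theorem~\ref{thm:binary}. Any other sensor uses at least two bits and contributes at most $A_2<2A$; this is the comparison used in \cite{chamberland,vempaty}. The sum is thus at most $RA$, and Lemma~\ref{lem:const} gives the lower bound. Lemma~\ref{lem:upper} gives the upper bound, since $2-\pi/2>0.4$.
\end{proof}

The constant $A$ increases from $\pi/2$ at $\rho=0$ to $\pi/\sqrt3$ at $\rho=1/3$. Since feedback achieves $\pi/2$ with one-bit sensors \cite{kipnis}, its absence costs exactly a factor $2A/\pi$ in this range.

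\section{Sharpness of the SNR threshold}
\label{sec:sharp}
Up to polynomial factors, the weight $p/\eta^2$ equals $e^{-a\theta^2/2}$ with $a=1/\rho-2$. When $\rho>1/3$, it has heavier tails than the noise, and a distant second threshold becomes useful.

\begin{lemma}
\label{lem:interval}
Let $1/3<\rho<1$. For large $T$, the quantizer $f=1_{[0,T]}$ satisfies $E[I_f/\eta^2]>A$.
\end{lemma}
\begin{proof}
Here $g=\Phi(\theta)-\Phi(\theta-T)$ and $-1<a<1$. The quadratic $q(b)=ab^2+(1-b)^2$ decreases up to $b=1/(1+a)>1/2$.

The Fisher information is convex in $(g,g')$. Its tangent plane at $(\Phi,\phi)$ gives
\[
I_f\ge\eta-C(1+\theta^2)\phi(T-\theta)\qquad\text{for }\theta\le T/2 .
\]
For $\theta>T/2$ we use $I_f\ge0$. The negative part of $p(I_f-\eta)/\eta^2$ therefore has integral at most $\exp(-q(\frac12)T^2/2+o(T^2))$.

Fix $b$ with $1/2<b<\min\{1,1/(1+a)\}$. On $[bT,bT+1]$ we have $|g'|\sim\phi(T-\theta)$ and $1-g\sim Q(T-\theta)$, so $I_f-\eta\ge\phi(T-\theta)$ for large $T$. This interval contributes at least $\exp(-q(b)T^2/2+o(T^2))$, and $q(b)<q(\frac12)$.
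\end{proof}

\begin{lemma}
\label{lem:mixture}
Let $\rho<1$, let $f$ be nontrivial, and put $\bar I=(1-\delta)\eta+\delta I_f$ with $0<\delta<1$. Then $\limsup_RRJ^*(R)\le E[1/\bar I]$.
\end{lemma}
\begin{proof}
Let $\lfloor\delta R\rfloor$ sensors use $f$ and let the rest use $f_0$. Denote the fractions of ones in the two groups by $x_f$ and $x_0$, and put $\theta_0=\Phi^{-1}(x_0)$. If $|\theta_0|\le L$, use the one-step estimator
\[
\hat\theta=\theta_0+\frac{\delta g'}{g(1-g)\bar I}(\theta_0)\,\big(x_f-g(\theta_0)\big).
\]
Otherwise use $E[\theta|x_0]$.

On the first event, $|\hat\theta-\theta|\le C_L(1+|\theta|)(|x_0-\Phi(\theta)|+|x_f-g(\theta)|)$, so $R(\hat\theta-\theta)^2$ is uniformly integrable there. By the delta method, this event contributes $E[1\{|\theta|<L\}/\bar I]$ in the limit. By Lemma~\ref{lem:upper}, the second event contributes at most $E[1\{|\theta|>L\}/\eta]/(1-\delta)$ in the limit. Let $L\to\infty$.
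\end{proof}

\begin{theorem}
\label{thm:sharp}
If $\rho>1/3$, then $\limsup_RJ^*(R)/\Js(R)<1$. If $1/3<\rho<1/2$, the same holds with $\Js(R)$ replaced by the infimum of the risk over all strategies with $R$ identical binary quantizers.
\end{theorem}
\begin{proof}
Take $\tau=\chi/(R\eta)$ in Lemma~\ref{lem:vt}, where $\chi$ is a smooth cutoff. Letting $R\to\infty$ and then $\chi\uparrow1$ gives $\liminf R\Js(R)\ge A$.

If $\rho\ge1$, then $A=\infty$. On the other hand $J^*(R)=O(1/R)$, because the sensors can add noise to reduce the SNR to $1/3$.

If $1/3<\rho<1$, take $f$ from Lemma~\ref{lem:interval}. By convexity and monotone convergence,
\[
\frac{A-E[1/\bar I]}\delta\longrightarrow E[I_f/\eta^2]-A>0\qquad\text{as }\delta\downarrow0 .
\]
Lemma~\ref{lem:mixture} then gives $\limsup RJ^*(R)<A$.

Finally, let $\rho<1/2$ and let all $R$ sensors use $f_R$. We show that $\liminf RJ\ge A$. Along a subsequence, $f_R$ converges weak-$*$, so the responses $g_R$ converge locally in $C^1$ to an analytic response $g$.

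If $g$ is monotone, then \eqref{eq:W}, dominated convergence and the last claim of Proposition~\ref{prop:tv} give $\limsup E[I_{f_R}/\eta^2]\le A$. Now apply \eqref{eq:lower}.

If $g$ is not monotone, it has a strict local extremum. There are then two disjoint compact intervals on which $g'\ne0$ and whose images share an interval. The same holds for $g_R$, with uniform bounds on the derivative. Thus $E\Var(\theta|g_R(\theta))$ stays bounded away from zero. So does $J$, because the law of $\mathbf U$ depends on $\theta$ only through $g_R(\theta)$.
\end{proof}

\section{Exact optimality of identical sign quantizers}
\label{sec:exact}
To remove the gap of two bits, we choose the weight in Lemma~\ref{lem:vt} so that the bound is attained by sign quantizers. We then show that any competitive departure from them raises the bound. The bound splits into a term for each sensor and an interaction term, which we estimate in turn.

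\subsection{Preliminaries}
Fix $\rho_1<1/3$. Throughout this section we consider a sequence of triples $(\rho,R,\gamma)$ with
\begin{equation}
\label{eq:seq}
\rho\le\rho_1,\qquad\gamma\in\Gamma(R),\qquad J(\gamma)\le\Js(R),\qquad\eps:=\frac1{R+1/\rho}\to0 .
\end{equation}
Passing to a subsequence, we assume that $\rho$ and $R\eps$ converge. All statements concern sufficiently late terms. The letters $c,C$ denote positive constants that do not vary along the sequence, and $\Xi$ denotes a factor $e^{C(1+|\theta|)}$. They may change from line to line. For fixed $L\ge1$, the \emph{central region} is $|\theta|\le L\sqrt\rho$. Terms $O(\cdot)$ and $o(\cdot)$ are uniform on this region and may depend on $L$, whereas $c$ and $C$ do not depend on $L$.

Put
\[
F=\frac1\rho+R\eta,\qquad\kappa=\frac1\rho+Re^{-\theta^2/2},\qquad\Omega=\frac p{(\eps\kappa)^2}.
\]
Since $p\le\Omega\le pe^{\theta^2}$,
\begin{equation}
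\label{eq:tight}
\int\Omega\,\Xi\le C,\qquad\int_{|\theta|>L\sqrt\rho}\Omega\,\Xi\le C/L .
\end{equation}
The measures $p(\eps F)^{-2}d\theta$ converge to a measure $w$. If $\lim\rho>0$, then $w$ has density $p/\eta^2$ for the limiting prior. Otherwise $w$ is a positive mass at $0$. In both cases, Theorem~\ref{thm:binary}, Lemma~\ref{lem:const} and $\eta(0)=2/\pi$ give
\begin{equation}
\label{eq:w}
\int(\eta-I_f)\,dw>0\quad(f\ne f_0,\,1-f_0),\qquad2\int\eta\,dw>\int dw .
\end{equation}

We put $\gamma$ in a standard form without changing its risk. Delete its trivial binary sensors. Add fair coins, $f\equiv\frac12$, until there are exactly $R$ binary sensors $f_1,\dots,f_R$. If $\gamma$ has $n$ nonbinary sensors, at least $2n$ coins are added. Relabel the outputs so that every $f_i$ is \emph{oriented}, meaning $g_i'(0)\ge0$. Our aim is to show that every $f_i$ equals $f_0$, which also forces $n=0$.

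By \eqref{eq:lower}, \eqref{eq:seq} and Lemmas~\ref{lem:upper} and~\ref{lem:const}, the sum in \eqref{eq:lower} is at least $(R-2)A$. Since $A_2\le1.98A$, it follows that
\[
\sum_{i=1}^R\big(A-E[I_{f_i}/\eta^2]\big)\le200A .
\]
The oriented quantizers form a weak-$*$ compact set. On it, $I_f(\theta)$ is jointly continuous in $(f,\theta)$; at trivial $f$ this follows from $I_f\le\eta(z)$. By Theorem~\ref{thm:binary} and the compactness of $[0,\rho_1]$,
\begin{equation}
\label{eq:most}
\text{only boundedly many $f_i$ lie outside any given weak-$*$ neighborhood of $f_0$.}
\end{equation}

\subsection{A bound attained by sign quantizers}
For real $k\in[0,R]$, define
\[
V_k=\frac{\theta^2}{2\rho}-k\ln\Phi-(R-k)\ln Q,\qquad\text{so that}\qquad V_k'=\frac\theta\rho+\psi\,(R\Phi-k).
\]
For integer $k$, $e^{-V_k}$ is proportional to the posterior density when $k$ of $R$ sign quantizers send a one. Let $\mu_k$ be the mean of this density and $m_k$ its mode, and put $\kappa_k=1/\rho+\min\{k,R-k\}$. Our weight is its Stein kernel \cite{stein}, a tool used in \cite{ley} to compare posteriors:
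\begin{equation}
\label{eq:stein}
\tau_k(\theta)=e^{V_k(\theta)}\int_\theta^\infty(x-\mu_k)e^{-V_k(x)}dx>0,\qquad V_k'\tau_k-\tau_k'=\theta-\mu_k .
\end{equation}
A dot will denote differentiation in $k$.

\begin{lemma}
\label{lem:stein}
For fixed integers $a,b\ge0$ and any fixed $C_0>0$,
\begin{gather}
|\partial_k^a\partial_\theta^b\tau_k|\le C\kappa_k^{-1-a}(1+|\theta|+|m_k|)^C,\label{eq:s1}\\
e^{-C(1+|m_k|)}\le\kappa_k\dot\mu_k\le e^{C(1+|m_k|)},\label{eq:s2}\\
e^{C_0|m_k|}\le\Xi\,(1+\kappa/\kappa_k).\label{eq:s3}
\end{gather}
\end{lemma}
\begin{proof}
Write $V=V_k$, $m=m_k$ and $h=-(\ln\Phi)''$. Then $V''=1/\rho+kh(\theta)+(R-k)h(-\theta)$. The function $h$ lies in $(0,1)$, tends to $1$ at $-\infty$, and is asymptotic to $\theta\phi$ at $+\infty$. Each of its derivatives is $\phi/\Phi$ times a polynomial in $\theta$ and $\phi/\Phi$. Consequently,
\[
V''\ge\max\{3,c\kappa_k\},\qquad|V^{(j)}|\le C(1+|\theta|)^CV''\quad(j\ge3).
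\]
Also, $\psi$ and its derivatives grow at most polynomially.

Differentiating \eqref{eq:stein}, we find that $u=\partial_k^a\partial_\theta^b\tau$ satisfies
\begin{equation}
\label{eq:ode}
-u''+V'u'+(b+1)V''u=1\{a=b=0\}+a\,\partial_\theta^{b+1}(\psi\,\partial_k^{a-1}\tau)-\sum_{j=2}^{b+1}\binom{b+1}jV^{(j+1)}\partial_k^a\partial_\theta^{b+1-j}\tau .
\end{equation}
We use induction on $a$, and for each $a$ on $b$. For a suitable $r\ge1$, the right side is at most $C\kappa_k^{-1-a}V''\Pi_r$ in absolute value, where $\Pi_r=(4r^2+m^2+(\theta-m)^2)^r$. Since $V'\Pi_r'\ge0$ and $\Pi_r''\le\Pi_r$, the operator on the left maps $\Pi_r$ to at least $V''\Pi_r/2$.

The function $u$ grows at most polynomially in $\theta$. This is seen by differentiating
\[
\tau=\int_0^\infty\big(x\pm(\theta-\mu_k)\big)e^{V(\theta)-V(\theta\pm x)}dx
\]
and taking the sign to be that of $\theta-m$. The maximum principle therefore bounds $|u|$ by $C\kappa_k^{-1-a}\Pi_r+\delta\Pi_{r'}$ for large $r'$ and every $\delta>0$. This proves \eqref{eq:s1}.

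By symmetry, assume $k\ge R/2$, so that $m\ge0$. The equation $V'(m)=0$ reads
\[
RQ(m)=R-k+\frac m{\rho\,\psi(m)} .
\]
Thus $RQ(m)\le\kappa_k$ always, and $RQ(m)\ge c\kappa_k$ if $m\ge1$. In the latter case $e^{(m^2-\theta^2)/2}\le C\kappa/\kappa_k$. Treating $m\le|\theta|+2C_0+1$ separately, we get \eqref{eq:s3}.

Differentiating \eqref{eq:stein} in $k$ and evaluating at $\theta=m$ gives $\dot\mu_k=\psi\tau+\dot\tau'$, and hence the upper bound in \eqref{eq:s2}. For the lower bound, $\dot\mu_k$ is the posterior covariance of $\theta$ and $\ln(\Phi/Q)$. It is at least $\min\psi>0$ times the posterior variance. On $[m-1,m+1]$ we have $V''\le\kappa_k+Rh\le e^{C(1+m)}\kappa_k$. The posterior density is therefore at most $e^{C(1+m)}\sqrt{\kappa_k}$. A density bounded by $M$ has variance at least $1/(12M^2)$.
\end{proof}

We apply Lemma~\ref{lem:vt} with weight $\tau_K(\theta)$, where $K$ is the number of ones sent by $f_1,\dots,f_R$. For sign quantizers and $\hat\theta=\mu_K$, the last term of \eqref{eq:vt} vanishes by \eqref{eq:stein}, so $\mathcal L=\Js(R)$.

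For a binary quantizer and $u\in\{0,1\}$, write
\[
P_1=g,\qquad P_0=1-g,\qquad S_u=P_u'/P_u,\qquad G^u=P_u'^2/P_u-P_u'' .
\]
Then $G^0+G^1=I_f$. A bar will mark the value of a quantity for sign quantizers, and a prefix $\delta$ the deviation from that value.

Fix $\theta$, and let $E_\theta$ average over independent bits with parameters $\mathbf g=(g_1,\dots,g_R)$. Define
\[
b_i^u(\mathbf g)=E_\theta\big[\tau^2_{K-U_i+u}\big],\qquad
H(\mathbf g)=E_\theta\big[2\tau_K-\tau_K'^2-\tau_K^2/\rho\big]-\sum_{i,u}b_i^u\,\bar G^u .
\]
These functions are affine in each coordinate, and $b_i^u$ does not depend on $g_i$. Write $\partial_i=\partial/\partial g_i$ and $\alpha=\partial_iH(\bar{\mathbf g})$. A nonbinary sensor is conditionally independent of $K$ and has information at most $1$. Expanding $\ell''$ in \eqref{eq:vt} thus gives
\begin{equation}
\label{eq:decomp}
J(\gamma)-\Js(R)\ge\sum_{i=1}^RT(f_i)+\int p\,\mathcal C-n\int p\,E_\theta\tau_K^2 ,
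\end{equation}
where
\begin{align}
T(f)&=\int p\Big(\alpha\,\delta g-\sum_u\bar b^u\,\delta G^u\Big),\label{eq:T}\\
\mathcal C&=H(\mathbf g)-H(\bar{\mathbf g})-\alpha\sum_i\delta g_i-\sum_{i,u}\delta b_i^u\,\delta G_i^u .\label{eq:C}
\end{align}
The interaction $\mathcal C$ vanishes if only one sensor differs from $f_0$.

\begin{lemma}
\label{lem:coef}
For $i\ne j$, everywhere on the segment from $\bar{\mathbf g}$ to $\mathbf g$,
\begin{equation}
\label{eq:crude}
b_i^u+|\partial_iH|\le\Xi\kappa^{-2},\qquad|\partial_jb_i^u|+|\partial_i\partial_jH|\le\Xi\kappa^{-3}.
\end{equation}
In the central region, uniformly on that segment,
\begin{equation}
\label{eq:fine}
\begin{aligned}
b_i^u&=F^{-2}+o(\eps^2),&\partial_iH&=o(\eps^2),\\
\partial_jb_i^u&=\theta\psi F^{-3}+o(\eps^3),\qquad&\partial_i\partial_jH&=-\tfrac12\theta^2\psi^2F^{-3}+o(\eps^3).
\end{aligned}
\end{equation}
\end{lemma}
\begin{proof}
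By \eqref{eq:most} and Lemma~\ref{lem:lip}, all but boundedly many coordinates lie between $Q(|\theta|+1)$ and $\Phi(|\theta|+1)$. So $K$ and $R-K$ both have mean at least $x=(R-C)_+Q(|\theta|+1)$, and $\kappa\le\Xi(1/\rho+x)$. By the Chernoff bound, each falls below $x/2$ with probability at most $e^{-x/8}$. Together with $\kappa_k\ge1/\rho$ and \eqref{eq:s3}, this gives, for each fixed $s\ge1$,
\begin{equation}
\label{eq:mom}
E_\theta\sup_{|k-K|\le3}e^{C|m_k|}\kappa_k^{-s}\le\Xi\kappa^{-s}.
\end{equation}
Each $\partial_i$ replaces a function of the count by its first difference, which is an average of its $k$-derivative. Now \eqref{eq:crude} follows from \eqref{eq:s1}, \eqref{eq:mom} and $1/\rho+R|\bar G^u|\le\Xi\kappa$.

In the central region, $\eps|\theta|/\rho\le L\sqrt\eps\to0$. Also $\eps(K-R\Phi)\to0$ in probability, by \eqref{eq:most} and Chebyshev's inequality. Whenever $\eps(k-R\Phi)\to0$, Lemma~\ref{lem:stein} gives $\partial_k^a\partial_\theta^b\tau=O(\eps^{1+a})$, and
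\[
V'=o(1/\eps),\qquad V''=F+o(1/\eps),\qquad V'''=R(2\psi'\phi-\theta\eta)+o(1/\eps).
\]
Equation \eqref{eq:ode} for $(a,b)=(0,0),(0,1),(1,0)$ then becomes
\[
F\tau=1+o(1),\qquad2F\tau'=-V'''\tau+o(1),\qquad F\dot\tau=(\psi\tau)'+o(\eps).
\]
The first two relations give
\[
(\psi\tau)'=\frac{\theta\psi}{2F}+\frac{\psi'-\theta\psi/2}{\rho F^2}+o(\eps).
\]
The middle term is $O(\eps^2|\theta|/\rho)=o(\eps)$, so $\dot\tau=\theta\psi/(2F^2)+o(\eps^2)$.

Since $\bar G^0+\bar G^1=\eta$, the four quantities in \eqref{eq:fine} are the expectations at $k=K$ of
\[
\tau^2,\qquad2\dot\tau(1-F\tau),\qquad2\tau\dot\tau,\qquad2\ddot\tau(1-F\tau)-2F\dot\tau^2,
\]
with errors $O(\eps^3)$ for the first two and $O(\eps^4)$ for the last two. The bound \eqref{eq:mom} supplies the uniform integrability needed to pass to the limit.
\end{proof}

\subsection{The cost of changing one sensor}
Put $\Delta^u=P_u(S_u-\bar S_u)^2=(\delta P_u'-\bar S_u\delta P_u)^2/P_u$. Differentiating under the integral sign gives
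\begin{equation}
\label{eq:G}
G^u=\int P(U=u|Y=y)\big[1-(y-\theta-\bar S_u)^2\big]\phi(y-\theta)\,dy+\Delta^u .
\end{equation}
Hence $T$ is a linear term minus a nonnegative remainder:
\begin{equation}
\label{eq:split}
T(f)=\eps^2d(f)-\int p\sum_u\bar b^u\Delta^u,\qquad d(f)=\int(f_0-f)\lambda\,dy,
\end{equation}
where
\begin{equation}
\label{eq:lam1}
\eps^2\lambda(y)=\int p\,\phi(y-\theta)\Big\{\bar b^1\big[1-(y-\theta-\bar S_1)^2\big]-\bar b^0\big[1-(y-\theta-\bar S_0)^2\big]-\alpha\Big\}\,d\theta .
\end{equation}

Let $\omega=\Omega*\phi$, and let $\mathbb E_y$ denote expectation under the density $\Omega(\theta)\phi(y-\theta)/\omega(y)$. Since $\kappa e^{\theta^2/2}$ is log-convex, the negative logarithm of this density has second derivative at least $1/\rho-1$. By the Brascamp--Lieb inequality, its variance is at most
\begin{equation}
\label{eq:v}
v=\frac\rho{1-\rho}\le v_1:=\frac{\rho_1}{1-\rho_1}<\frac12 .
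\end{equation}
These densities form an exponential family in $y$, with mean zero at $y=0$. Integrating the variance bound gives
\begin{equation}
\label{eq:mgf}
|\mathbb E_y\theta|\le v|y|,\qquad\mathbb E_ye^{x\theta}\le\exp\big(v|xy|+vx^2/2\big).
\end{equation}

\begin{lemma}
\label{lem:lambda}
The function $\lambda$ is odd and converges locally in $C^1$ to
\[
\lambda_\infty(y)=\int\phi(y-\theta)\,\psi\,\big[2(y-\theta)+\psi\,(2\Phi-1)\big]\,dw(\theta).
\]
For $y\ge0$, it satisfies $c\,y\,e^{-Cy}\omega(y)\le\lambda(y)\le Ce^{-cy^2}$.
\end{lemma}
\begin{proof}
Oddness follows from symmetry. The upper bound and the limit follow from \eqref{eq:lam1}, Lemma~\ref{lem:coef} and the bounds on $\Omega$, using $\bar S_1-\bar S_0=\psi$ and $\bar S_1+\bar S_0=-\psi(2\Phi-1)$.

By \eqref{eq:mix}, the measure $\psi w$ is a mixture of centered Gaussians or a mass at $0$. So the first term of $\lambda_\infty$, which is $-2((\psi w)*\phi)'$, is at least a positive multiple of $y$ on any interval $[0,y_0]$. The second term is nonnegative there, as is seen by pairing $\theta$ with $-\theta$. This proves the lower bound on $[0,y_0]$.

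For large $y$ we use a second formula for $\lambda$. Let one sensor use $f$ and the other $R-1$ use $f_0$, and let $K'$ count the ones among the latter. With $\hat\theta=\mu_K$, the last term of \eqref{eq:vt} equals $\int p\sum_u\bar b^u\Delta^u$. Comparing with \eqref{eq:split}, we see that $\eps^2d(f)=E(\theta-\mu_K)^2-\Js(R)$. Writing $\nu_k=\mu_{k+1}-\mu_k>0$, we obtain
\begin{align*}
\eps^2\lambda(y)&=\int p\,\phi(y-\theta)\,E_\theta\big[\nu_{K'}^2+2\nu_{K'}(\theta-\mu_{K'+1})\big]\,d\theta\\
&=\int p\,\phi(y-\theta)\,E_\theta\big[\nu_{K'}^2+2\nu_{K'}\tau_{K'+1}\,(y-\theta-\bar S_1)\big]\,d\theta .
\end{align*}
The second line is an integration by parts, using $(\theta-\mu_{k+1})e^{-V_{k+1}}=-(\tau_{k+1}e^{-V_{k+1}})'$.

By \eqref{eq:s2} and \eqref{eq:s3}, $E_\theta[1/\nu_{K'}]\le\Xi\,E_\theta[\kappa_{K'}+\kappa]\le\Xi\kappa$. Jensen's inequality gives $E_\theta\nu_{K'}^2\ge\Xi^{-1}\kappa^{-2}$. Also, $E_\theta[\nu_{K'}\tau_{K'+1}]\le\Xi\kappa^{-2}$ by Lemma~\ref{lem:stein} and \eqref{eq:mom}. Since $\theta+\bar S_1\le\theta_++1$, for $y\ge1$ we get
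\[
\frac{\lambda(y)}{\omega(y)}\ge\mathbb E_y[\Xi^{-1}]-\mathbb E_y\big[\Xi\,1\{\theta>y-1\}\big]\ge e^{-Cy}-e^{Cy-y^2/4}.
\]
The last step uses Jensen's inequality, the bound $1\{\theta>y-1\}\le e^{y(\theta-y+1)}$, and \eqref{eq:mgf}. This proves the lower bound beyond a fixed $y_0$.
\end{proof}

Thus $d(f)=\int|f-f_0||\lambda|$ measures the distance of $f$ from the sign quantizer. It is uniformly bounded, vanishes only at $f_0$, and is uniformly small on small weak-$*$ neighborhoods of $f_0$.

Let $t=\int_{-1}^1(f_0-f)$, which acts as a displacement of the threshold. Since $0\le f\le1$ and $\lambda\to\lambda_\infty$ in $C^1$ near the origin,
\begin{equation}
\label{eq:t}
\int_{-1}^1|f-f_0|\le C\sqrt{d(f)},\qquad\text{and}\qquad t^2\le\frac{2+o(1)}{\lambda_\infty'(0)}\,d(f)\quad\text{if }d(f)\to0 .
\end{equation}
Indeed, a mass $|t|$ of density at most one on a half-line has first absolute moment at least $t^2/2$. The mass in $[-1,1]$ outside a fixed neighborhood of $0$ is $O(d(f))$.

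Define
\[
s_f(\theta)=\int|f-f_0|(y)\,\big(1+(y-\theta)^2\big)\phi(y-\theta)\,dy=s_{\rm in}+s_{\rm out},
\]
where the two parts come from $|y|\le1$ and $|y|>1$. This function bounds $|\delta g|$, $|\delta g'|$ and $|\delta g''|$. By \eqref{eq:t}, $s_{\rm in}\le\Xi\phi\sqrt d$. Since $\omega\ge p*\phi\ge c\phi$, H\"older's inequality with exponents $4/3$ and $4$ gives $s_{\rm out}=O(d^{3/4})$ in the central region. Expanding the kernel at $y=0$, we find there, uniformly in $f$,
\begin{equation}
\label{eq:local}
s_f=O(\sqrt d),\qquad(\delta g,\ \delta g',\ I_f-\eta)=-t\,(\phi,\ \phi',\ \eta')+O(d^{3/4}).
\end{equation}
For the last coordinate, use Taylor's theorem when $d$ is small and boundedness otherwise.

The next lemma controls the remainder outside the central region. Its proof is where the strict inequality in \eqref{eq:v} is needed.

\begin{lemma}
\label{lem:tail}
Let $\Upsilon_f=s_f^2/(\phi+s_f)$. Then $\Delta^u\le\Xi\Upsilon_f$, $|\delta G^u|\le\Xi s_f$, and
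\[
\int_{|\theta|>L\sqrt\rho}\Omega\,\Xi\,\Upsilon_f\le\frac CL\,d(f).
\]
\end{lemma}
\begin{proof}
Note that $\phi\le\Xi\bar P_u$. If $s_f\le\bar P_u/2$, then $P_u\ge\bar P_u/2$, and $\Delta^u\le\Xi s_f^2/\bar P_u\le\Xi\Upsilon_f$. Otherwise, the Cauchy--Schwarz inequality gives
\[
\Delta^u\le\int P(U=u|Y=y)(y-\theta-\bar S_u)^2\phi(y-\theta)\,dy\le\bar P_u+\Xi s_f\le\Xi\Upsilon_f ,
\]
because a standard normal variable conditioned on a half-line has variance at most $1$. The bound on $\delta G^u$ now follows from \eqref{eq:G}.

Choose $\beta\in(0,1]$ with $v_1(1+\beta)<1/2$. We have
\[
\Upsilon_f\le2s_{\rm in}^2/\phi+2s_{\rm out}^{1+\beta}\phi^{-\beta}.
\]
The first term is at most $\Xi d(f)$ and is handled by \eqref{eq:tight}. For the second, apply Jensen's inequality with respect to the Cauchy density centered at $\theta$. This gives
\[
s_{\rm out}^{1+\beta}\phi^{-\beta}\le\Xi\int_{|y|>1}|f-f_0|\;y^6\,\phi(y-\theta)\,e^{\beta(y\theta-y^2/2)}\,dy .
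\]
By \eqref{eq:v}, \eqref{eq:mgf} and Chebyshev's inequality, $\mathbb E_y1\{|\theta|>L\sqrt\rho\}\le C(1+y^2)/L^2$. The Cauchy--Schwarz inequality and \eqref{eq:mgf} then give, for $|y|>1$,
\[
y^6\,\mathbb E_y\big[1\{|\theta|>L\sqrt\rho\}\,\Xi\,e^{\beta(y\theta-y^2/2)}\big]\le\frac1L\exp\Big(C|y|-\beta y^2\big[\tfrac12-v(1+\beta)\big]\Big).
\]
By Lemma~\ref{lem:lambda}, this is at most $C|\lambda(y)|/(L\omega(y))$. Multiply by $|f-f_0|\,\omega$ and integrate over $y$.
\end{proof}

\begin{proposition}
\label{prop:one}
There is $c>0$ such that $T(f)\ge c\,\eps^2d(f)$ for every nontrivial oriented $f$.
\end{proposition}
\begin{proof}
Otherwise, along a subsequence there are quantizers $f$ with $d(f)>0$ and $\limsup T(f)/(\eps^2d(f))\le0$. We may assume that they converge weak-$*$ to an oriented quantizer $f_\infty$.

If $f_\infty\ne f_0$, then \eqref{eq:T}, Lemma~\ref{lem:coef} and \eqref{eq:tight} give $T(f)/\eps^2\to\int(\eta-I_{f_\infty})\,dw$. This limit is positive by \eqref{eq:w}, and $d$ is bounded, which is a contradiction.

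If $f_\infty=f_0$, then $d\to0$. Put $r(\theta)=\sum_u(\phi'-\bar S_u\phi)^2/\bar P_u$. By \eqref{eq:local}, $\sum_u\Delta^u=t^2r+o(d)$ in the central region. Combine \eqref{eq:split}, \eqref{eq:t} and Lemmas~\ref{lem:coef} and~\ref{lem:tail}, and then let $L\to\infty$. The result is
\[
\liminf\frac{T(f)}{\eps^2d(f)}\ge1-\frac{2\int r\,dw}{\lambda_\infty'(0)} .
\]
To evaluate the right side, sum \eqref{eq:G} over $u$ for the threshold quantizer $1\{y\ge t\}$, whose information is $\eta(\theta-t)$. Differentiating twice at $t=0$ and integrating against $w$ gives
\[
\lambda_\infty'(0)-2\int r\,dw=-\int\eta''\,dw .
\]
This is positive. If $w$ is a mass at $0$, use $\eta''(0)<0$. Otherwise it equals $\int\eta'\,(p/\eta^2)'$, and both $\eta$ and $p/\eta^2$ decrease strictly in $|\theta|$ by \eqref{eq:mix}. Again we have a contradiction.
\end{proof}

\subsection{Interaction between sensors}
The interaction can be as large as the sum of the individual costs, so its sign has to be determined. Write $d_\Sigma=\sum_id(f_i)$. By \eqref{eq:most}, $\eps d_\Sigma\to0$.

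\begin{proposition}
\label{prop:inter}
For each fixed $L$, we have $\int p\,\mathcal C\ge-(C/L+o(1))\,\eps^2d_\Sigma$.
\end{proposition}
\begin{proof}
Let $M=\sum_is_{f_i}$. Applying \eqref{eq:crude} to \eqref{eq:C}, to first and to second order, gives
\[
|\mathcal C|\le\Xi\kappa^{-2}\min\{M,M^2/\kappa\}\le\Xi\kappa^{-2}\frac{M^2}{R\phi+M}\le\Xi\kappa^{-2}\sum_i\Upsilon_{f_i}.
\]
The last step is the Cauchy--Schwarz inequality. By Lemma~\ref{lem:tail}, the integral of $p|\mathcal C|$ outside the central region is at most $C\eps^2d_\Sigma/L$.

In the central region, Taylor's theorem and \eqref{eq:fine} give
\[
\mathcal C=-\frac{\theta^2\psi^2}{4F^3}\Big(\sum_i\delta g_i\Big)^2-\frac{\theta\psi}{F^3}\Big(\sum_i\delta g_i\Big)\sum_i(I_{f_i}-\eta)+o(\eps^3)M^2+O(\eps^3)\sum_is_{f_i}^2 .
\]
Both error terms are $o(\eps^2d_\Sigma)$, since $M^2=O(Rd_\Sigma)$ and $R\eps\le1$. Substituting \eqref{eq:local} adds an error of order
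\[
\eps^3\sum_id(f_i)^{1/2}\sum_id(f_i)^{3/4}\le\eps^3R^{3/4}d_\Sigma^{5/4}\le\eps^2d_\Sigma(\eps d_\Sigma)^{1/4}.
\]
Therefore
\[
\mathcal C=\frac{\eta^2}{F^3}\Big(\sum_it_i\Big)^2\left(-\frac{\theta\eta'}\eta-\frac{\theta^2}4\right)+o(\eps^2d_\Sigma).
\]
The leading term is nonnegative, because \eqref{eq:mix} gives
\[
-\frac{\theta\eta'}\eta=\theta^2\,\frac{E_X[Xe^{X\theta^2/2}]}{E_X[e^{X\theta^2/2}]}\ge\bar x\,\theta^2\ge\frac{\theta^2}4 .\qedhere
\]
\end{proof}

\begin{theorem}
\label{thm:exact}
For every $\rho_1<1/3$ there is $C_1<\infty$ with the following property. If $0<\rho\le\rho_1$ and $R+1/\rho\ge C_1$, then $J^*(R)=\Js(R)$. Up to null sets and relabeling of outputs, the only optimal strategy in $\Gamma(R)$ consists of $R$ sign quantizers.
\end{theorem}
\begin{proof}
Otherwise there is a sequence satisfying \eqref{eq:seq} in which $\gamma$ is never that strategy, so that $d_\Sigma>0$.

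By Lemma~\ref{lem:coef}, each nonbinary sensor subtracts $\eps^2(\int dw+o(1))$ in \eqref{eq:decomp}. Assign two of the added coins to it. They contribute $\eps^2(2\int\eta\,dw+o(1))$. By \eqref{eq:w}, the three sensors together contribute at least $c\eps^2$. Since $d$ is bounded, this is at least a constant times $\eps^2$ times the two coins' share of $d_\Sigma$.

Apply Proposition~\ref{prop:one} to the remaining binary sensors and Proposition~\ref{prop:inter} to the interaction. We obtain
\[
J(\gamma)-\Js(R)\ge\big(c-C/L-o(1)\big)\,\eps^2d_\Sigma .
\]
For a sufficiently large fixed $L$, the right side is eventually positive. This contradicts \eqref{eq:seq}.
\end{proof}

In particular, there is $\rho_0>0$ such that, whenever $\rho\le\rho_0$, comparing each observation with the prior mean is the unique optimal design at every rate.

\section{Conclusion}
\label{sec:conc}
We studied rate-constrained quantizer design for a Gaussian parameter in Gaussian noise, without assuming an efficient estimator or any particular form of quantizer. Identical sign quantizers are asymptotically optimal if and only if the SNR is at most $1/3$. In that range they are within two bits of the optimum at every rate. Below $1/3$ they are exactly optimal at all large rates, and at sufficiently small SNR they are exactly optimal at every rate. We do not know whether exact optimality holds for every rate on the whole interval $0<\rho\le1/3$. Just above $1/3$, identical binary quantizers of any shape are suboptimal at large rates, and we have not determined the optimal strategy there.

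\end{document}
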